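\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\title{On the Nearest Neighbor Rule with a Bounded Number of Choices for the Metric
       Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
\small
The nearest neighbor rule for the metric traveling salesman problem has approximation ratio
$\Theta(\log n)$. We show that a bounded number of choices per step removes the logarithm.
Every metric instance has, for every starting city, a tour that always proceeds to one of the
$38$ nearest unvisited cities and is at most a constant factor longer than an optimum tour.
The factor is a large absolute constant, and no bound on the dimension is assumed.
Given the whole instance, such a tour can be computed in polynomial time.
We also show that $o(n)$ choices per step cannot guarantee a factor below $3/2$.
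\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule; candidate lists;
approximation algorithm}

\section{Introduction}

An instance of the \emph{metric traveling salesman problem} (TSP) is a set $V$ of $n$ cities
together with a metric $d$ on $V$. The task is to find a shortest closed tour through all cities.
The \emph{nearest neighbor rule} (NNR) starts in some city, repeatedly moves to a closest
unvisited city, and finally returns to the start. Its weakness is that it forgets cities, which it
must later collect at a high price.

Many heuristics therefore allow a choice among several near cities. Suppose that every city
ranks all other cities by nondecreasing distance, with ties resolved in an arbitrary fixed way.
We call $(x_1,\dots,x_n)$ a \emph{$K$-NNR tour} if, for all $i<n$, the city $x_{i+1}$ is
among the first $K$ cities of $V\setminus\{x_1,\dots,x_i\}$ in the ranking of $x_i$. The length of
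the tour includes the edge from $x_n$ to $x_1$. The case $K=1$ is the nearest neighbor rule.

Lists of the $K$ best candidates are used in semi-greedy heuristics and in
GRASP~\cite{HS1987,FR1995}. Learned construction heuristics use them to handle large
instances~\cite{BQ2023}. However the choices are made, the result is no better than a
shortest $K$-NNR tour. So it is natural to ask whether the logarithmic ratio of the nearest
neighbor rule is shared by all heuristics of this kind.

\subsection{Known Results}

All logarithms are to base 2. Rosenkrantz, Stearns, and Lewis~\cite{RSL1977} showed that
the ratio of the nearest neighbor rule is $\Theta(\log n)$. Hurkens and
Woeginger~\cite{HW2004} obtained logarithmic lower bounds for graphic and for euclidean
instances, and Pritchard~\cite{Pri2007} showed that the ratio is $(\frac12+o(1))\log n$.
Hougardy and Wilde~\cite{HW2015} proved that a grid with only two rows already gives a
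logarithmic lower bound, in every $L^p$-norm. Seen from a distance, their instances are lines.
Indeed, NNR tours are short whenever the covering numbers of the instance decrease fast
enough with the radius; see Aldous~\cite{Ald} and Frieze and Pegden~\cite{FP2023}.

For $K>1$ the loss caused by the restriction to near cities has been studied in experiments,
for example by Zhou et al.~\cite{L2R}. We know of no earlier bound better than $O(\log n)$
for a shortest $K$-NNR tour in general metric instances, for any constant $K$.

Balig\'acs, Coester, and Zbysi\'nski~\cite{BCZ2026} recently found a constant-competitive
algorithm for online graph exploration, where the nearest neighbor rule had long been the best
known method. That problem restricts the knowledge of the salesman, who may still pass over any
number of nearer unvisited cities. Ours restricts the moves.

\subsection{Our Contribution}

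We prove that every metric instance has a $38$-NNR tour, with any prescribed start, whose length
is within an absolute constant factor of the optimum (Theorem~\ref{thm:main}). It can be found in
polynomial time from the whole instance. We also prove that in general metric instances no factor
below $3/2$ is possible for $K=o(n)$ (Theorem~\ref{thm:lower}).

The difficulty is that $K$ choices may give no control at all. Place large groups of cities along
a line, with slowly decreasing gaps close to 1, and let two cities of the same group have distance
$3/2$. Then all $K$ nearest cities lie in the next group, and the salesman is carried along.
Hence we cannot follow a prescribed short tour.

Our starting point is that the shape of the instances in~\cite{HW2015} is unavoidable: the places and
scales at which an instance does not look like a line contribute only a constant to the ratio.
Along the line-like parts we set aside some cities as stepping stones. They allow the salesman to
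return to forgotten cities in short steps. A long step may land on a stepping stone and
use it up, which may cause further long steps. We show that this chain reaction dies out.

Several tools have precedents. The counting of long steps by packing goes back
to~\cite{RSL1977}, and we use the form in~\cite{Pri2007,Ald}. That a short curve is flat at most
places and scales is the theme of Jones' traveling salesman theorem~\cite{Jon1990}.
David and Schul~\cite{DS2019} proved a quantitative version for doubling metric spaces, with
essentially our notion of flatness. We need a weaker estimate, but without doubling, and prove it
directly. Lipschitz functions that select a scale at each point come from the corona decompositions
of David and Semmes~\cite{DS1991}, and random radii are standard in metric
decompositions~\cite{CKR2005}. Paths of clusters and tree exchanges at each scale also
occur in~\cite{BCZ2026}. Our proofs do not rely on any of these results.

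\section{The Construction of Short Tours}\label{sec:upper}

Fix an instance with $n\ge2$ and a starting city $o$. Let $\Gamma$ be a minimum spanning tree and
$M$ its length. Then $M$ is at least the diameter of $V$ and at most the length of an optimum tour.
We put
\[
 \varepsilon=10^{-5},\qquad \Lambda=10^7 .
\]
All constants hidden in $O(\cdot)$ are independent of the instance.

\subsection{Straight Cities}

For a city or a set of cities $Y$, let $B(Y,r)$ be the set of cities at distance at most $r$ from $Y$.
Let $N_r(Y)$ be the least number of balls $B(z,r)$, $z\in V$, that cover $Y$. A \emph{scale} is a
number $2^i$ with $i\in\mathbb Z$. A family of sets $Y_r\subseteq V$, indexed by the scales, is
\emph{light} if
\[
 \sum_r r\,N_r(Y_r)=O(M).
\]
For every nonincreasing $f:(0,\infty)\to[0,M]$ and $0<\alpha\le\beta$, telescoping over the scales gives
\begin{equation}\label{eq:tel}
 \sum_r\bigl(f(\alpha r)-f(\beta r)\bigr)\le M\lceil\log(\beta/\alpha)\rceil .
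\end{equation}

\begin{lemma}\label{lem:content}
There is a nonincreasing function $h:(0,\infty)\to[0,M]$ such that for all $Z\subseteq V$ and
all real numbers $0<r\le R$,
\[
 r\,N_r\bigl(B(Z,R)\bigr)\le 12R|Z|+3\bigl(h(r/3)-h(4R)\bigr).
\]
\end{lemma}

\begin{proof}
Join any two cities $x,y$ by a segment of length $d(x,y)$. The shortest path metric of the resulting
space extends $d$, and $\Gamma$ is a connected subset of it. Let $h(s)$ be the infimum of the sum of
the diameters over all finite covers of $\Gamma$ by sets of diameter at most $s$ in this space.
Then $h$ is nonincreasing and at most $M$.

Let $S$ be a maximal subset of $B(Z,R)$ with pairwise distances greater than $r$. It suffices to bound
$r|S|$, and we may assume $|S|\ge2$. Consider a cover of $\Gamma$ by sets of diameter at most $r/3$.
For $s\in S$ the function $d(s,\cdot)$ takes all values in $[0,r/3]$ on $\Gamma$. So the sets
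containing a point within distance $r/3$ of $s$ have total diameter at least $r/3$. No set is counted
for two cities of $S$, and all counted sets lie within distance $2R$ of $Z$. Replace them by the
$|Z|$ balls of radius $2R$ around $Z$, taken in the enlarged space. This shows
$h(4R)\le h(r/3)-r|S|/3+4R|Z|$.\qed
\end{proof}

\begin{corollary}\label{cor:light}
If $(Y_r)$ is light, then so is $\bigl(B(Y_{2^jr},\lambda r)\bigr)$, for all constants
$j\in\mathbb Z$ and $\lambda\ge1$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:content} with $R=(\lambda+2^j)r$ to the centers of a smallest cover of $Y_{2^jr}$
by balls of radius $2^jr$. Then sum over $r$ and use~\eqref{eq:tel}.\qed
\end{proof}

A city $x$ is \emph{$r$-straight} if there is a city $p$ such that the function
$\varphi(y)=d(p,y)-d(p,x)$ has the following properties:
\begin{itemize}
\item[(i)] $|\varphi(y)-\varphi(z)|\ge d(y,z)-\varepsilon r$ for all $y,z\in B(x,100r)$;
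\item[(ii)] every number in $[-50r,50r]$ is within $\varepsilon r$ of $\varphi(y)$ for some
            $y\in B(x,100r)$.
\end{itemize}
Note that $|\varphi(y)-\varphi(z)|\le d(y,z)$ always holds. For a scale $r\le 2M$ let $Z_r$ consist
of $o$, the endpoints of all edges of $\Gamma$ of length at least $r$, and all cities that are not
$r$-straight. For $r>2M$ let $Z_r=\emptyset$.

\begin{lemma}\label{lem:straight}
The family $(Z_r)$ is light.
\end{lemma}

\begin{proof}
Let $e(s)$ be the number of edges of $\Gamma$ of length at least $s$. For a constant $\alpha>0$ we have
$\sum_{r\le2M} r(1+e(\alpha r))=O(M)$. So only the cities that are not straight need attention.
Let $\ell(s)$ be the least length of a tree whose vertex set $S\subseteq V$ satisfies $B(S,s)=V$.
The function $\ell$ is nonincreasing and at most $M$. Fix $r\le2M$ and put
\[
 a=\varepsilon r/40,\qquad \Delta=\bigl(\ell(a)-\ell(300r)\bigr)/a .
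\]
We cover the cities that are not $r$-straight by $O(1+e(a)+\Delta)$ balls of radius $2000r$.
By~\eqref{eq:tel} the centers form a light family, and Corollary~\ref{cor:light} then proves the lemma.

\emph{A tree with few leaves.}
Let $F_0$ attain $\ell(a)$. It is a minimum spanning tree of its vertex set $S$. Call an edge \emph{long} if
its length exceeds $3a$. A path in $V$ with edges shorter than $a$ projects to a walk in $S$ without
long edges. Thus the graph of all edges on $S$ that are not long has at most $e(a)+1$ components,
and $F_0$ has at most $e(a)$ long edges.

Choose a root of $F_0$. Mark the root, the lower endpoint of each long edge, and each vertex that has a
descendant at tree distance at least $a$. Let $F$ be the subtree spanned by the marked vertices.
Every vertex of $F_0$ is within $4a$ of a vertex of $F$. So every city $y$ has a nearest vertex $y'$ of $F$
with $d(y,y')\le5a$, and $F$ has length at least $\ell(300r)$. Below each leaf of $F$ that is marked only
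for the third reason, a path of length at least $a$ has been removed. These paths are disjoint, so there
are at most $\Delta$ such leaves. Let $Q$ consist of the vertices of $F$ whose degree is not 2 and the
endpoints of its long edges. Then $|Q|=O(1+e(a)+\Delta)$.

It remains to consider cities $x$ with $d(x,Q)>1000r$. Write $d_F$ for the distance in $F$.
A \emph{shortcut} at $x$ is a pair of vertices $p,q\in B(x,102r)$ of $F$ with $d_F(p,q)>d(p,q)+a$.

\emph{Cities with a shortcut.}
Take a maximal set of such cities with pairwise distances greater than $2000r$. We treat them one after
the other, and for each city $x$ we change the tree only inside $B(x,400r)$. Let $p,q$ be a shortcut
at $x$. The path from $p$ to $q$ in the current tree is longer than $d(p,q)+a$, since otherwise it would
lie in $B(x,400r)$ and be a path of $F$. Follow it from $p$ until its length first exceeds $d(p,q)+a$.
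This initial part has length at most $205r$, and its interior vertices have degree 2. Delete its edges and
interior vertices and add the edge $pq$. We obtain a tree that is shorter by at least $a$.
The vertex $p$ is never deleted later, so in the end every city is within $300r$ of a vertex of the tree.
Hence the maximal set has at most $\Delta$ elements.

\emph{Cities without a shortcut.}
We show that such a city $x$ is $r$-straight. The vertices at tree distance at most $900r$ from $x'$ lie
outside $Q$. They form a path with edges of length at most $3a$ that extends at least $899r$ in both
directions from $x'$. It contains all vertices of $F$ in $B(x,102r)$. Let $\psi$ be the signed tree distance
from $x'$ on this path, and choose a vertex $p$ with $-101r-3a\le\psi(p)\le-101r$.
For $y\in B(x,100r)$ we have $|\psi(y')|\le100r+11a$, and so $d(p,y)$ differs from $\psi(y')-\psi(p)$
by at most $6a$. Therefore $|\varphi(y)-\psi(y')|\le12a$. This gives (ii). Together with
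$|\psi(y')-\psi(z')|\ge d(y,z)-10a$ it also gives (i).\qed
\end{proof}

\subsection{Layers, Stations, and Reserves}

Let $\theta\in\{1+i/n:0\le i<n\}$. For each scale $R\le2M$ define
\[
 g_R(x)=\theta R-\varepsilon\,d(x,Z_R).
\]
Let $t_k(x)$ be the $k$-th largest of the numbers $g_R(x)$, counted with multiplicity.
If $R$ is at most the smallest distance $d_{\min}$ between two cities, then $Z_R=V$. Hence
$t_1(x)\ge t_2(x)\ge\cdots$ are positive and tend to 0. Also $Z_R=V$ for the scale $R\in(M,2M]$,
because (ii) fails. So $t_1(x)>M$. Each $g_R$ is $\varepsilon$-Lipschitz, and therefore
\begin{equation}\label{eq:lip}
 |t_k(x)-t_k(y)|\le\varepsilon\,d(x,y).
\end{equation}
Let $Y_r$ be the set of cities $x$ with $r/2<t_k(x)\le r$ for some $k$.

\begin{lemma}\label{lem:layers}
For at least one of the $n$ values of $\theta$ the family $(Y_r)$ is light.
\end{lemma}

\begin{proof}
Choose $\theta$ uniformly at random. If $r/2<g_R(x)\le r$, then $r\le2R$ and $x\in B(Z_R,2R/\varepsilon)$.
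Let $C_{r,R}$ be the set of centers of a smallest cover of $B(Z_R,2R/\varepsilon)$ by balls of radius $r$.
It does not depend on $\theta$. A center $c$ whose ball contains such a city $x$ satisfies $0<g_R(c)\le2r$,
and this has probability at most $2r/R+1/n$. Thus
\[
 \mathbb E\sum_r rN_r(Y_r)\le\sum_{R\le2M}\;\sum_{r\le2R} r\,|C_{r,R}|\left(\frac{2r}R+\frac1n\right).
\]
As $|C_{r,R}|\le n$, the terms with $1/n$ add up to $O(M)$. Lemma~\ref{lem:content} gives
\[
 r\,|C_{r,R}|\le\frac{36}{\varepsilon}\,R\,N_R(Z_R)+3\bigl(h(r/3)-h(12R/\varepsilon)\bigr).
\]
Put $r=2^{-j}R$ with $j\ge-1$ fixed. By Lemma~\ref{lem:straight} and~\eqref{eq:tel}, the sum of the right
side over $R$ is $O((j+2)M)$. Since $\sum_{j\ge-1}(j+2)2^{1-j}$ converges, the expectation is $O(M)$.\qed
\end{proof}

From now on $\theta$ is such a value. For $k\ge2$, a city $x$ is \emph{regular in layer $k$} if
\[
 t_{k-1}(x)\ge\Lambda\,t_k(x).
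\]
Layers with a smaller index are \emph{coarser}, and those with a larger index are \emph{finer}.
When the layer $k$ is fixed we write $t=t_k$ and $T=t_{k-1}$.

Let $x$ be regular and let $r$ be the scale in $(t(x),2t(x)]$. Then $r\le2M$. Moreover $x\notin Z_r$, since
otherwise $g_r(x)=\theta r$ would lie strictly between $t(x)$ and $T(x)$. Hence $x$ is $r$-straight,
$x\ne o$, and the edges of $\Gamma$ at $x$ are shorter than $2t(x)$. In particular $t(x)>d_{\min}/2$,
so only the first $O(1+\log(M/d_{\min}))$ layers can have regular cities.

We divide the function $\varphi$ for $x$ and $r$ by $t(x)$, restrict it to $B(x,100t(x))$, and call the
result the \emph{chart at $x$}. Its values are \emph{coordinates}. In units of $t(x)$, distances in this
ball agree with differences of coordinates up to $2\varepsilon$, and every number in $[-50,50]$ is within
$2\varepsilon$ of a coordinate. By~\eqref{eq:lip}, $t$ stays between $0.999\,t(x)$ and $1.001\,t(x)$ on
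the ball.

In each layer choose a maximal set of regular cities such that $d(u,v)>\min\{t(u),t(v)\}$ for any two of
them. These cities are the \emph{stations} of the layer. Assign each regular city $x$ to a nearest
station $v$. Then $d(x,v)\le t(x)\le1.001\,t(v)$. The cities assigned to $v$ form its \emph{cell}.
Two stations $u,v$ of a layer are \emph{neighbors} if $d(u,v)\le3\min\{t(u),t(v)\}$ and no station of the
layer has distance less than $d(u,v)$ from both. A station $v$ is \emph{inner} if $T(v)\ge2\Lambda t(v)$.
In that case~\eqref{eq:lip} gives
\begin{equation}\label{eq:inner}
 T(y)\ge1.9\,\Lambda\,t(y)\qquad\text{for all }y\in B(v,100t(v)),
\end{equation}
so all these cities are regular.

\begin{lemma}\label{lem:stations}
The stations have the following properties.
\begin{itemize}
\item[\rm(a)] In a chart, the coordinates of two stations of the layer differ by at least $0.99$.
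  Every station has at most two neighbors.
\item[\rm(b)] In the chart at an inner station $v$, two stations with coordinates in $[-40,40]$ are
  neighbors if and only if their coordinates are consecutive. The station $v$ has two neighbors, both at
  distance at most $2.03\,t(v)$.
\item[\rm(c)] Every component of the neighbor graph contains a station that is not inner.
\item[\rm(d)] The sum of $t_k(v)$ over all layers $k$ and all their stations $v$ is $O(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound $0.99$ follows from the choice of the stations. It implies that a station in a chart has distance
less than $d(u,u')$ from two other stations $u,u'$ in the chart exactly if its coordinate lies between theirs.
So a station has at most one neighbor on each side of its own chart, which proves (a). In the chart at an
inner station all cities are regular. Thus every number in $[-50,50]$ is within $1.01$ of the coordinate of
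a station, and (b) follows.

For (c), suppose that a component has only inner stations. Let $x$ lie in the cell of one of them, say $v$,
and let $xy$ be an edge of $\Gamma$. Then $d(x,y)<2t(x)$. So $y$ is regular, its station is within $5t(v)$
of $v$, and by (b) this station lies in the same component. As $\Gamma$ is connected, all cities are
regular. But $o$ is not.

For (d), consider the pairs $(k,v)$ with $r/2<t_k(v)\le r$. Their stations lie in $Y_r$. If $(k,v)$ and
$(j,u)$ are two such pairs with $d(u,v)\le2r$, then $j<k$ would give
$t_j(u)\ge t_{k-1}(u)\ge\Lambda r/2-2\varepsilon r>r$. By symmetry $j=k$. Now (a) shows that a ball of
radius $r$ accounts for $O(1)$ pairs, and Lemma~\ref{lem:layers} finishes the proof.\qed
\end{proof}

The stepping stones are provided by the next lemma.

\begin{lemma}\label{lem:reserves}
One can give each inner station $v$ six cities of $B(v,0.01\,t(v))$, its \emph{reserves}, such that no city is
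used twice and the following holds. If $x$ is regular in layer $k$, then $B(x,100t_k(x))$ contains at most
one reserve of the layers coarser than $k$.
\end{lemma}

\begin{proof}
We proceed by increasing $k$ and ensure that each reserve $c$ of layer $k$ has distance at least
$10^{-4}t_k(c)$ from all other reserves of layers $j\le k$. Suppose this holds for the layers coarser
than $k$, and let $x$ be regular in layer $k$. Two of their reserves in $B(x,100t_k(x))$ would have distance
at least $10^{-4}(\Lambda-1)t_k(x)>200t_k(x)$, which is impossible.

Now let $v$ be an inner station of layer $k$. In its chart take seven cities with coordinates within
$2\varepsilon$ of $0.001,0.002,\dots,0.007$. Their pairwise distances are at least $0.0009\,t(v)$.
So at most one of them is within $0.0004\,t(v)$ of a reserve of a coarser layer, and we keep six that are
not. By Lemma~\ref{lem:stations}(a), the reserves of the other stations of layer $k$ are at distance more
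than $t(v)/2$ from $v$.\qed
\end{proof}

The reserves of $v$ lie in the cell of $v$. In particular $o$ is not a reserve. A city is \emph{ordinary}
for layer $k$ if it is not a reserve of any layer $j\le k$. Thus the reserves of finer layers are ordinary
for layer $k$.

\subsection{The Rule}

At any time a station is \emph{live}, \emph{dead}, or an \emph{anchor}. Initially the inner stations are
live and all others are anchors. Only live stations ever change their state. Let $v$ and $u$ be live
neighbors, and walk in the neighbor graph from $v$ through $u$ to the first station that is not live.
It exists by Lemma~\ref{lem:stations}. If it is dead, we call $u$ a \emph{dead end} of $v$.

For a city $x$ in the cell of $v$ define
\[
 D(x)=\begin{cases}
  B\bigl(v,\;2.2\,t(v)\bigr)&\text{if $x$ is a reserve of $v$,}\\
  B\bigl(x,\;d(x,v)+2.2\,t(v)\bigr)&\text{otherwise.}
 \end{cases}
\]
In both cases $D(x)$ contains $B(v,2.2\,t(v))$, and
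\begin{equation}\label{eq:view}
 B\bigl(x,\,d(x,v)+2.1\,t(v)\bigr)\subseteq D(x)\subseteq B\bigl(x,\,d(x,v)+2.2\,t(v)\bigr).
\end{equation}

The salesman starts in $o$. Suppose that he is in $x$ and that some city is unvisited. We consult the layers
in which $x$ is regular, from the finest to the coarsest, until one of them chooses a step.
A layer in which $x$ belongs to the cell of $v$ executes the first of the following instructions that applies.
\begin{itemize}
\item[(A)] If $D(x)$ contains an unvisited ordinary city, go to the first unvisited ordinary city in the
           ranking of $x$.
\item[(B)] If $v$ is live and has a dead end $u$, go to an unvisited reserve of $u$.
\item[(C)] If $v$ is live and has an unvisited reserve, go there.
\item[(D)] If $v$ is live, declare it dead. If it has a live neighbor $u$, go to an unvisited reserve of $u$.
\end{itemize}
A layer that is consulted and chooses no step \emph{passes}. If no layer chooses a step, the salesman goes to
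the first unvisited city in the ranking of $x$.

A step to a reserve of a station $v$ that was not chosen by the layer of $v$ is a \emph{hit} on $v$.
At its fifth hit a station becomes an anchor, before the next step is chosen. This completes the
description of the rule.

We record three observations for a fixed layer $k$. First, a step chosen by the layer has length at most
$d(x,v)+2.2\,t(v)\le4t(x)$.

Second, let $x$ be regular in layer $k$. A step from $x$ chosen by a finer layer has length at most
$4t(x)/\Lambda$ and leads to a city that is ordinary for layer $k$. We call a step from $x$ \emph{ordinary}
if it is chosen by a finer layer or by instruction (A) of layer $k$. So the step is ordinary exactly if $D(x)$
contains an unvisited ordinary city, and then it leads to an ordinary city within $d(x,v)+2.2\,t(v)$ of $x$.

Third, call $v$ \emph{clear} if all ordinary cities in $B(v,2.2\,t(v))$ have been visited. A station at which
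(B), (C), or (D) is executed is clear and remains so. No ordinary step starts in a reserve of a clear station.
Hence, once (C) is executed at $v$, it is repeated until $v$ has no reserves left, and then $v$ dies.

\begin{lemma}\label{lem:rule}
In every layer the following statements hold.
\begin{itemize}
\item[\rm(a)] Every live station is joined to an anchor by a path in the neighbor graph whose other stations
  are live.
\item[\rm(b)] If {\rm(B)} sends the salesman from the cell of $v$ to a reserve of $u$, then $u$ is dead
  when he next enters the cell of $v$.
\item[\rm(c)] The reserves requested in {\rm(B)} and {\rm(D)} always exist.
\end{itemize}
\end{lemma}

\begin{proof}
We consider the run up to the first request, in any layer, that cannot be met. The proof of (c) will show that
there is no such request.

(a) This holds initially by Lemma~\ref{lem:stations}(c). It is preserved when a live station becomes an anchor.
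A station that dies has no dead end, so the live stations on either side of it reach an anchor without it.

(b) Let $v=u_0,\ u=u_1,\dots,u_p,u_{p+1}$ be the path from $v$ through $u$ on which $u_{p+1}$ is dead and all
other stations are live. Both $u_0$ and $u_{p+1}$ are clear. By (a), the walk from $v$ in the opposite direction
ends in an anchor. So for $1\le i<p$ the only dead end of $u_i$ is $u_{i+1}$, and $u_p$ has none.
When $u_p$ dies we decrease $p$ by one. We claim that, while $p\ge1$, the salesman is in the cell of some
$u_i$ with $1\le i\le p$, either in a reserve of $u_i$ or in an ordinary city that he reached when $u_0$ and
$u_{p+1}$ were already clear.

In this situation the layer does not pass, so no hit occurs in it. Instruction (B) leads from $u_i$ to
$u_{i+1}$ with $i<p$. Instructions (C) and (D) occur only at $u_p$, and (D) leads to a reserve of $u_{p-1}$.
These steps preserve the claim.

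Now consider an ordinary step from $x$ in the cell of $u_i$ to $y$. Let $\varphi$ be the chart at $u_i$.
The city $y$ is regular, and its station $z$ satisfies $|\varphi(z)|\le6$. Suppose that
$z\notin\{u_1,\dots,u_p\}$. By Lemma~\ref{lem:stations}(b), after a change of sign if necessary, some
$w\in\{u_0,u_{p+1}\}$ has $0.99\le\varphi(w)\le\varphi(z)$. We have $\varphi(y)\ge\varphi(w)-1.01$, and
$|\varphi(y)-\varphi(w)|>2.1$ because $w$ is clear. Therefore
\[
 \varphi(y)>\varphi(w)+2.1>3 .
\]
If $x$ is a reserve of $u_i$, this contradicts $d(u_i,y)\le2.22\,t(u_i)$. Otherwise $x$ was reached when $w$
was clear, so $|\varphi(x)-\varphi(w)|>2.1$. As $\varphi(x)\le1.01$, we get $\varphi(x)<\varphi(w)-2.1$.
Then $d(x,y)>4.2\,t(u_i)$, whereas an ordinary step has length at most $3.3\,t(u_i)$. This proves the claim,
and (b) follows.

(c) Suppose that a reserve of the live station $u$ is requested. Instruction (C) has not been executed at $u$,
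because $u$ would have died before the salesman left its cell. There have been at most four hits on $u$.
Each of the two neighbors of $u$ makes at most one request: after (D) the neighbor is dead, and after (B)
part (b) applies. Hence at most five of the six reserves of $u$ have been visited.\qed
\end{proof}

\begin{lemma}\label{lem:38}
The rule produces a $38$-NNR tour.
\end{lemma}

\begin{proof}
Consider a step from $x$ to $y$ chosen by layer $k$, where $x$ is in the cell of $v$. No unvisited ordinary city
precedes $y$ in the ranking of $x$. For (A) this holds by definition. For (B), (C), and (D) it follows
from~\eqref{eq:view}, since $d(x,y)\le d(x,v)+2.1\,t(v)$ and (A) does not apply.

So the unvisited cities that precede $y$ are reserves of layers $j\le k$ within $d(x,v)+2.2\,t(v)$ of $x$.
By Lemma~\ref{lem:reserves}, at most one of them belongs to a coarser layer. Since $v$ is a nearest station
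to $x$, the others belong to stations $u$ with
\[
 d(x,v)\le d(x,u)\le d(x,v)+2.3\,t(v).
\]
By Lemma~\ref{lem:stations}(a), the chart at $v$ contains at most three such stations on each side of $x$.
Thus at most $1+6\cdot6=37$ unvisited cities precede $y$.\qed
\end{proof}

\subsection{The Length of the Tour}

Let $L$ be the total length of the $n-1$ steps. Give a pass of layer $k$ in the city $x$ the \emph{weight}
$t_{k-1}(x)$, and let $W$ be the total weight of all passes.

\begin{lemma}\label{lem:passes}
$W\le7\Lambda L+O(M)$.
\end{lemma}

\begin{proof}
Give a hit that lands on a reserve $y$ of layer $k$ the weight $T(y)=t_{k-1}(y)$. Let $H$ be the total weight
of all hits. We bound $H$ in terms of $W$, and then $W$ in terms of $H$.

Let a hit in layer $k$ lead from $x$ to $y$. It was not chosen by layer $k$ or by a finer layer. So if $x$ is
regular in layer $k$, then this layer has passed in $x$, and $T(y)\le T(x)+\varepsilon d(x,y)$.
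If $x$ is not regular, then~\eqref{eq:lip} and~\eqref{eq:inner} give
\[
 T(y)\le\Lambda t(x)+\varepsilon d(x,y)\le\frac{T(y)}{1.9}+(\Lambda+1)\,\varepsilon\,d(x,y),
\]
and hence $T(y)\le\Lambda d(x,y)$. Each step is a hit on at most one station. Therefore
\begin{equation}\label{eq:hits}
 H\le W+\Lambda L .
\end{equation}

Next consider the passes of layers $k$ in a reserve $x$ of a layer $j<k$. As $x$ is regular in each of these
layers $k$, the weights are at most $t_j(x),\ t_j(x)/\Lambda,\ t_j(x)/\Lambda^2,\dots$
By Lemma~\ref{lem:stations}(d), their sum over all reserves is $O(M)$.

Consider any other pass, in a city $x$ in the cell of $v$. Then $x$ is ordinary or a reserve of $v$. The
station $v$ was not dead when the salesman arrived, since a dead station is clear and has no unvisited
reserves. Three cases remain, and in each we charge the pass to an anchor.
\begin{enumerate}
\item The station $v$ has just died and has no live neighbor. By Lemma~\ref{lem:rule}(a) one of its neighbors
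  is an anchor, and we charge this neighbor. An anchor receives at most two such charges.
\item The station $v$ is an anchor and $x$ is ordinary. We charge $v$. As (A) does not apply, $x$ is the last
  ordinary city of the cell to be visited. So this happens at most once for $v$.
\item The station $v$ is an anchor and $x$ is one of its reserves. We charge $v$. The step to $x$ was the
  fifth or the sixth hit on $v$.
\end{enumerate}
By~\eqref{eq:lip}, a pass charged to an anchor $u$ has weight at most $1.01\,T(u)$.

If $u$ was an anchor from the start, it receives at most three charges and $T(u)<2\Lambda t(u)$.
By Lemma~\ref{lem:stations}(d) all these charges have total weight $O(M)$. Any other anchor $u$ is hit
$i\in\{5,6\}$ times during the run. It receives at most
\[
 2+1+(i-4)=i-1\le\tfrac56\,i
\]
charges, and each hit on it has weight at least $T(u)/1.01$. Thus
\[
 W\le\tfrac56\cdot1.01^2\,H+O(M)\le0.86\,H+O(M).
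\]
With~\eqref{eq:hits} we obtain $0.14\,W\le0.86\,\Lambda L+O(M)$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every metric TSP instance, every starting
city, and every way of resolving ties in the rankings, there is a $38$-NNR tour whose length is at most $C$
times the length of an optimum tour. For rational distances such a tour can be computed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:38}, and since the closing edge has length at most $M$, it suffices to show $L=O(M)$.
Let $s(x)$ be the length of the step that leaves $x$, and put $\lambda=14\Lambda$. Call the step
\emph{expected} if $t_k(x)/\lambda\le s(x)\le\lambda t_k(x)$ for some $k$.

Let $X_r$ be the set of cities $x$ whose step is expected and satisfies $2r<s(x)\le4r$. Then $X_r$ is contained
in the union of the sets $Y_{2^jr}$ with $|j|\le4+\log\lambda$. By Lemma~\ref{lem:layers} and
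Corollary~\ref{cor:light} the family $(X_r)$ is light. A ball of radius $r$ contains at most 38 cities of $X_r$.
Otherwise the first of them to be visited would have 38 unvisited cities within distance $2r$, and its step
could not be longer than $2r$. So the expected steps have total length at most
\[
 \sum_r 4r\cdot38\,N_r(X_r)=O(M).
\]

Suppose that the step from $x$ is not expected. As $0<s(x)\le M<t_1(x)$, there is a $k\ge2$ with
\[
 \lambda\,t_k(x)<s(x)<t_{k-1}(x)/\lambda .
\]
Then $x$ is regular in layer $k$, and the step is too long to have been chosen by this or a finer layer.
So layer $k$ has passed in $x$, and the weight of this pass exceeds $\lambda s(x)$.
Lemma~\ref{lem:passes} now gives
\[
 L\le O(M)+W/\lambda\le O(M)+L/2 ,
\]
and hence $L=O(M)$.

For the running time, note that straightness is tested by trying all cities $p$, and that only
$O(1+\log(M/d_{\min}))$ scales and layers matter. Stations and reserves are chosen greedily.
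The choice of $\theta$ was used only to bound the length of the tour. So we can run the rule for all $n$
values of $\theta$ and return the shortest tour.\qed
\end{proof}

\section{The Construction of Hard Instances}\label{sec:lower}

The constant in Theorem~\ref{thm:main} cannot be brought close to 1 by enlarging the lists, unless their size is
linear in $n$.

\begin{theorem}\label{thm:lower}
For all integers $K\ge1$ and $m\ge3$ there is a metric TSP instance with $2Km^2+m$ cities in which every
$K$-NNR tour, from any start, is at least $\frac32\left(1-\frac1m\right)$ times as long as an optimum tour.
\end{theorem}

\begin{proof}
Put $q=Km$. Take a cycle with $2qm$ edges of length 1 and $m$ equally spaced vertices $f_1,\dots,f_m$ on it.
Attach a new vertex $z_i$ to $f_i$ by an edge of length $q$. The cities are the vertices of this graph, with the
shortest path metric. There is a tour of length $4qm$.

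Consider a $K$-NNR tour. When it steps from a city $x$ to an unvisited $z_i$, every cycle vertex at distance less
than $q$ from $f_i$ is strictly closer to $x$ than $z_i$ is. So fewer than $K$ of these vertices are unvisited.
Consequently:
\begin{itemize}
\item[$(*)$] If $z_i$ is not the start, then on each side of $f_i$ some cycle vertex at distance between $q-K$
  and $q-1$ from $f_i$ is visited before $z_i$.
\end{itemize}

Expand the tour to a closed walk in the graph. The edges $f_iz_i$ contribute $2qm$. The numbers of traversals of the
cycle edges all have the same parity. If it is even, then all but at most one of these edges are traversed at least
twice, and the length is at least $6qm-2$.

Suppose that the parity is odd. Call $i$ \emph{cheap} if, on each side of $f_i$, one of the first $q-K$ edges is
traversed exactly once. We claim that at most two indices are cheap. Assume that there is a cheap index, and delete
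all cycle edges that are traversed exactly once. The walk enters and leaves each resulting component once. So it
runs through them in cyclic order $P_0,P_1,\dots,P_s,P_0$, where $P_0$ contains the start.

Let $i$ be cheap and $f_i\in P_j$. All cycle vertices of $P_j$ have distance less than $q-K$ from $f_i$. Hence $j=0$
for at most one cheap index. If $j\ge1$, then the cities visited before $z_i$ lie in $P_0,\dots,P_j$. By $(*)$,
moving forward from $f_i$ along the cycle we enter $P_0$ after fewer than $q$ edges. This too holds for at most one
index, which proves the claim.

Each index that is not cheap has its own set of $q-K$ edges that are traversed at least three times. So the length
is at least
\[
 4qm+2(q-K)(m-2)\ \ge\ 6qm-6q .
\]
In both cases the ratio is at least $\frac32\left(1-\frac1m\right)$.\qed
\end{proof}

\section{Comments}

Theorem~\ref{thm:main} holds for every $K\ge38$. It covers graphic instances of any degree and $L^p$-instances of
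any dimension with the same constants. The value of $C$ that the proof yields is very large, so the rule is not
meant for practical use. It shows that the restriction to a bounded number of nearest unvisited cities does
not by itself force an unbounded ratio. It gives no guarantee for arbitrary or random choices from the lists.

We have not determined the least $K$ for which a constant ratio is possible. By~\cite{HW2015} and
Theorem~\ref{thm:main} it lies between 2 and 38, and it would be interesting to know whether two choices suffice.
It is also open whether the best ratio for $K$-NNR tours tends to $3/2$ as $K$ grows.

\end{document}
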